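\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The price of unitarity for rational approximations to the exponential function on sets with gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On an interval of the imaginary axis, the best unitary rational approximant to the exponential function is known to be within a factor of two of the best unrestricted approximant of the same degree. We ask whether this remains true on sets with gaps, such as spectra of skew-Hermitian matrices. It does not: taken over all compact sets, the worst ratio of the two errors in degree $n$ is of exact order $n$. The lower bound uses high frequencies and $4n$ short intervals. On a union of $m$ intervals the ratio is $\cO(m^2)$, uniformly in the degree, the frequency and the position of the intervals, and the factor of two is recovered if the unitary approximant is granted $m-1$ additional degrees. The upper bounds hold for every continuous unimodular target. Corresponding results follow for real versus complex rational approximation of type $(n,n)$ on compact subsets of the real line.
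\end{abstract}

\section{Introduction}

Let $K\subset\R$ be compact and nonempty. The subject of this paper is the approximation problem
\begin{equation*}
r(x)=p(x)/q(x)\approx \ee^{\ii\omega x},\qquad \omega\geq0,\quad x\in K,
\end{equation*}
with complex polynomials $p$ and $q\not\equiv0$ of degree at most $n$. This is approximation to $\ee^{\omega z}$ on the set $\ii K$, with the factor $\ii$ absorbed into the coefficients. We write $\cR_n$ for the class of these quotients and $\|\cdot\|$ for the supremum norm on $K$. A rational function is \emph{unitary} if it has modulus one on $\R$. With the notation $g^*(z):=\overline{g(\overline z)}$, the unitary functions in $\cR_n$ form the class
\begin{equation*}
\cU_n=\{w^*/w~|~\text{$w\not\equiv0$ is a polynomial of degree $\leq n$}\},
\end{equation*}
see~\cite[Proposition~2.1]{JS23}. For $f(x)=\ee^{\ii\omega x}$, and more generally for a continuous function $f$ on $K$ with $|f|=1$, we compare the errors of \emph{Chebyshev approximation} and of \emph{unitary best approximation},
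\begin{equation*}
E^c_n(f,K):=\inf_{r\in\cR_n}\|r-f\|,\qquad E^u_n(f,K):=\inf_{u\in\cU_n}\|u-f\|.
\end{equation*}

\smallskip
Earlier work treats $f(x)=\ee^{\ii\omega x}$ on $K=[-1,1]$. Jawecki and Singh~\cite{JS23} introduced the unitary best approximant and characterized it by an equioscillating phase error. Its computation is studied in~\cite{Ja25}. Jawecki~\cite{Ja24} proved
\begin{equation}\label{eq:two}
E^c_n<E^u_n\leq 2E^c_n\qquad\text{for $K=[-1,1]$ and $\omega>0$},
\end{equation}
so that little accuracy is lost by insisting on unitarity. The factor of two comes from a zero-counting argument of Levin~\cite{Le86}, who compared real and complex rational approximation to real functions on an interval. That comparison is understood for all pairs of numerator and denominator degrees~\cite{TG83a,Le86,RV89}. Levin's argument uses the intermediate value theorem between consecutive extreme points of the error, and it breaks down as soon as $K$ has a gap.

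\smallskip
Gaps occur naturally. If $H$ is a Hermitian matrix, then $r(H)$ serves as a propagator in place of $\ee^{\ii\omega H}$, and it conserves the Euclidean norm when $r$ is unitary. Its error in the spectral norm is $\|r-f\|$, where $K$ is the spectrum of $H$. When the spectrum consists of separated bands or clusters, its convex hull can be a much harder set to approximate on. One would therefore like to know the price of unitarity on $K$ itself. To our knowledge this question has not been considered, and neither has its counterpart for real versus complex approximation.

\smallskip
We show that the factor of two fails for every $n\geq2$, and that the worst ratio $E^u_n/E^c_n$ grows linearly with $n$. A large ratio requires many gaps, since on $m$ intervals it is $\cO(m^2)$ whatever the degree (Theorem~\ref{thm:main}). One additional degree per gap restores the factor of two (Proposition~\ref{prop:extra}).

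\section{Main results}

Intervals are compact and may consist of a single point, unless stated otherwise.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following statements hold for all $n\geq1$.
\begin{enumerate}
\item[(i)] For every compact set $K\subset\R$ and every continuous $f$ on $K$ with $|f|=1$,
\begin{equation*}
E^u_n(f,K)\leq C\,n\,E^c_n(f,K).
\end{equation*}
\item[(ii)] If in addition $K$ is a union of $m$ intervals, then
\begin{equation*}
E^u_n(f,K)\leq \bigl(2+1632\,m(m-1)\bigr)E^c_n(f,K).
\end{equation*}
\item[(iii)] Let $0<\Lambda<\cot(\pi/(4n))$ and $\eps_1>0$. For every sufficiently large $\omega$ there is a union $K\subset[-1,1]$ of $4n$ intervals of positive length such that $f(x)=\ee^{\ii\omega x}$ satisfies
\begin{equation*}
\Lambda\,E^c_n(f,K)<E^u_n(f,K)<\eps_1.
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof}.
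\end{proof}

Since $\cot(\pi/(4n))\geq n$, the order in (i) is sharp for the exponential function, even among very accurate approximants. Already for $n=2$ we have $\cot(\pi/8)=1+\sqrt2>2$. By (ii) and (iii), the best degree-independent constant for $m$ intervals grows at least like $m$ and at most like $m^2$. We do not determine its exact order, and the numerical constants have not been optimized.

The loss can also be paid for in degree instead of accuracy.

\begin{proposition}\label{prop:extra}
Let $K$ be a union of $m$ intervals, let $\eps\leq1$, and let $r\in\cR_n$ satisfy
\begin{equation}\label{eq:hyp}
\bigl\|\,|r|-1\,\bigr\|<\eps.
\end{equation}
Then there is $u\in\cU_{n+m-1}$ with $\|u-r\|<\eps$. Consequently, every continuous $f$ on $K$ with $|f|=1$ satisfies
\begin{equation}\label{eq:extra}
E^u_{n+m-1}(f,K)\leq 2E^c_n(f,K).
\end{equation}
\end{proposition}

The role of~\eqref{eq:hyp} is explained by the next remark.

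\begin{remark}\label{rmk:reduce}
For every $\eps>E^c_n(f,K)$ there is $r\in\cR_n$ with $\|r-f\|<\eps$, and this $r$ satisfies~\eqref{eq:hyp}. A unitary $u$ with $\|u-r\|\leq M\eps$ then has $\|u-f\|<(1+M)\eps$. Thus $f$ plays no further part in the upper bounds. The task is to show that a rational function which is almost unimodular on $K$ is close on $K$ to a unitary one.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:extra}]
We combine convex separation with the zero count of~\cite{Le86,Ja24}. Write $r=p/q$ in lowest terms and $r=|r|\ee^{2\ii\alpha}$ with $\alpha$ real and continuous on $K$. For $x\in K$ and $z\in\C$ with $\ee^{\ii\alpha(x)}z=c+\ii s$ we have
\begin{equation}\label{eq:form}
|r(x)z-\overline z|^2=(|r(x)|-1)^2c^2+(|r(x)|+1)^2s^2 .
\end{equation}
Hence $|r(x)z-\overline z|<\eps|z|$ holds if and only if $|s|<|c|\tan\beta(x)$, for a continuous function $\beta\colon K\to(0,\pi/2)$. Put $N=n+m-1$. It suffices to find a polynomial $w$ of degree $\leq N$ at which all the real linear functionals
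\begin{equation*}
w\mapsto\pm\im\bigl(\ee^{\ii(\alpha(x)\pm\beta(x))}w(x)\bigr),\qquad x\in K,
\end{equation*}
are positive, because then $|\arg(\ee^{\ii\alpha}w)|<\beta$ and we can take $u=w^*/w$.

Suppose there is no such $w$. The functionals form a compact set, so zero lies in their convex hull. This gives points $x_1<\dots<x_\ell$ in $K$ and numbers $z_j\neq0$ with $\beta(x_j)\leq\arg z_j\leq\pi-\beta(x_j)$ such that $\sum_j z_j\ee^{\ii\alpha(x_j)}w(x_j)$ has zero imaginary part for all $w$ of degree $\leq N$. By complex linearity the sum itself vanishes. Taking conjugates and expanding at infinity, we obtain
\begin{equation*}
\sum_{j=1}^\ell\frac{\overline{z_j}\,\ee^{-\ii\alpha(x_j)}}{x-x_j}=\frac{v(x)}{\Pi(x)},\qquad \Pi(x)=\prod_{j=1}^\ell(x-x_j),\qquad \deg v\leq \ell-N-2.
\end{equation*}
Let $\eps_0<\eps$ denote the left-hand side of~\eqref{eq:hyp}. On $\R$, the function
\begin{equation*}
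P=|pv-qv^*|^2-\eps_0^2|qv|^2
\end{equation*}
is a real polynomial of degree at most $2(n+\ell-N-2)=2(\ell-m-1)$. From $\ee^{\ii\alpha(x_j)}v(x_j)=\Pi'(x_j)\overline{z_j}$ we see that $P(x_j)>0$, and that $\im(\ee^{\ii\alpha}v)$ alternates in sign at the $x_j$. At least $\ell-m$ of the intervals $(x_j,x_{j+1})$ lie in $K$. Each contains a zero of $\im(\ee^{\ii\alpha}v)$, where $P\leq0$ by~\eqref{eq:form}, and hence two zeros of $P$, counted with multiplicity. This exceeds the degree of $P$, a contradiction.

Inequality~\eqref{eq:extra} follows from Remark~\ref{rmk:reduce} if $E^c_n<1$, and is trivial otherwise.
\end{proof}

The following example shows how gaps obstruct unitary approximation. If $|r|-1$ changes sign $2n$ times, then the unitary interpolants at these points form a one-parameter family, and each point rules out a small arc of parameters.

\begin{example}\label{ex:lower}
Fix $n\geq1$ and $0<L<1/\sin(\pi/(4n))$. For $\sigma\in(0,1)$ let $r=p/q$ with
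\begin{equation*}
p(x)=(x-\ii)^n+\sigma(x+\ii)^n,\qquad q(x)=(x+\ii)^{n-1}(x-\ii).
\end{equation*}
For real $x$ write $(x-\ii)/(x+\ii)=\ee^{\ii t}$ with $t\in(0,2\pi)$. Then
\begin{equation*}
G:=p/q^*=\ee^{\ii t}(1+\sigma\ee^{-\ii nt}),\qquad |r|^2=|G|^2=1+\sigma^2+2\sigma\cos nt .
\end{equation*}
So the polynomial $J=pp^*-qq^*$ of degree $2n$ has $2n$ simple real zeros $x_1,\dots,x_{2n}$, given by $\cos nt=-\sigma/2$. As $\sigma\to0$, the values $G(x_j)$ tend to $2n$ equispaced points of the unit circle. We can therefore fix $\sigma$ such that
\begin{equation}\label{eq:dense}
\min_j|G(x_j)-\tau|<2/L\qquad\text{whenever $|\tau|=1$}.
\end{equation}
We claim that if points $x_j^-<x_j<x_j^+$ are sufficiently close to $x_j$, then no $u\in\cU_n$ satisfies
\begin{equation}\label{eq:impossible}
|u-r|\leq L\,\bigl||r|-1\bigr|\qquad\text{at all $4n$ points $x_j^\pm$}.
\end{equation}

Otherwise~\eqref{eq:impossible} holds for functions $u_l=w_l^*/w_l$ and points $x^\pm_{j,l}\to x_j$. After scaling and passing to a subsequence, $w_l\to w\not\equiv0$. The polynomials $W_l=pw_l-qw_l^*$ converge to $W=pw-qw^*$, and $|W_l|\leq L|qw_l|\,\bigl||r|-1\bigr|$ at $x_{j,l}^\pm$. Hence $W(x_j)=0$ for all $j$, so $W=\gamma J$ with $\gamma\in\C$. Since $p^*W+qW^*=Jw$, we get $w=\gamma p^*+\overline\gamma q$. In particular $\gamma\neq0$, and on $\R$
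\begin{equation*}
|w|=|\gamma|\,|q|\,|G-\tau|,\qquad\tau=-\gamma/\overline\gamma .
\end{equation*}
As $|r|-1$ has opposite signs at $x_{j,l}^-$ and $x_{j,l}^+$, difference quotients over these two points give in the limit
\begin{equation*}
|W'(x_j)|\leq L\,|q(x_j)w(x_j)|\,\bigl||r|'(x_j)\bigr|.
\end{equation*}
Here $W'(x_j)=\gamma J'(x_j)=2\gamma|q(x_j)|^2|r|'(x_j)\neq0$. Thus $2\leq L|G(x_j)-\tau|$ for all $j$, contrary to~\eqref{eq:dense}.
\end{example}

\begin{remark}[Real versus complex approximation]
Let $F$ be real and continuous on $K$. Denote by $E^\R_n$ and $E^\C_n$ its distances to the functions in $\cR_n$ with real and with complex coefficients, where poles outside $K$ are permitted. Then (i), (ii) and~\eqref{eq:extra} hold with $E^\R,E^\C$ in place of $E^u,E^c$, which extends the diagonal case of Levin's theorem.

Indeed, $M_t(z)=(1+\ii tz)/(1-\ii tz)$ maps real rational functions to unitary ones of the same degree, and $|M_t(z)-M_t(z')|=2t(1+\cO(t))|z-z'|$ on bounded sets as $t\to0^+$. A unitary $u$ with $\|u-M_t\circ F\|=\cO(t)$ equals $M_t\circ S$ with $S$ real and $\|S\|=\cO(1)$. So it suffices to apply the bounds to $f=M_t\circ F$ and let $t\to0^+$.

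The order $n$ is sharp here too. Let $\sqrt{1+\Lambda^2}<L$ in Example~\ref{ex:lower}, and write $r=M\circ R$, where $M$ is a M\"obius map of the extended real line onto the unit circle with $M(\infty)\neq r(x_j)$ for all $j$. Let $F=\re R$, and let $K$ consist of the $2n$ intervals around the $x_j$ on which $|\im R|\leq\eps$. Then $E_n^\C\leq\eps$. A real $S\in\cR_n$ with $\|S-F\|\leq\Lambda\eps$ has $|S-R|\leq\sqrt{1+\Lambda^2}\,|\im R|$ at the endpoints of these intervals. Since $M$ is conformal, $u=M\circ S$ would satisfy~\eqref{eq:impossible} there for small $\eps$. Hence $E^\R_n\geq\Lambda\eps$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Both upper bounds use an estimate for inverse branches, Proposition~\ref{prop:branches}. The bound in terms of $n$ is the content of Proposition~\ref{prop:linear}. For the bound in terms of $m$ we construct a meromorphic approximant (Proposition~\ref{prop:mero}) and then make it rational (Proposition~\ref{prop:reduce}). The theorem is deduced at the end of the section.

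We write $\widehat\C$ for the Riemann sphere and $D(c,R)$ for an open disc. Zeros, poles and critical points are counted with multiplicity. We use Koebe's theorems in this form: if $\varphi\colon D(\tau,\delta)\to\C$ is univalent, then its image contains $D(\varphi(\tau),\delta|\varphi'(\tau)|/4)$, and $|\varphi(z)-\varphi(\tau)|\leq4|\varphi'(\tau)||z-\tau|$ for $|z-\tau|\leq\delta/2$.

\begin{proposition}\label{prop:branches}
Let $g$ be a proper holomorphic map of degree $k\geq1$ from an open set $O\subset\widehat\C$ onto $\widehat\C$ or onto a disc. Let $(c_l)$ list the values of $g$ at its critical points, together with $g(\infty)$ if $\infty\in O$. This list has at most $2k$ entries.

Let $\tau\in\C$ differ from all $c_l$, let $D(\tau,R)\subset g(O)$, and let $\zeta_1,\dots,\zeta_k$ be the preimages of $\tau$. Let $\delta_j\in(0,R]$ be the largest radius for which $g$ has a holomorphic inverse branch $\varphi_j\colon D(\tau,\delta_j)\to\C$ with $\varphi_j(\tau)=\zeta_j$. Then the $\varphi_j$ have pairwise disjoint images, and
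\begin{equation}\label{eq:branches}
\sum_{j=1}^k\delta_j^{-s}\leq kR^{-s}+2\sum_l|\tau-c_l|^{-s},\qquad s>0.
\end{equation}
\end{proposition}
\begin{proof}
By the Riemann--Hurwitz formula, a proper map of degree $d$ from a domain in $\widehat\C$ onto a disc has between $d-1$ and $2d-2$ critical points, and a rational map of degree $d$ has $2d-2$. This bounds the length of the list. Two branches whose images meet agree near some point, hence on the smaller of the two discs, and hence at $\tau$.

Let $t\leq R$ and consider the components of $g^{-1}(D(\tau,t))$. If $\delta_j<t$, then the component containing $\zeta_j$ has degree $d\geq2$, or it has degree one and contains $\infty$. In the first case it contains $d$ of the $\zeta_j$ and at least $d/2$ critical points. Therefore
\begin{equation*}
\#\{j~|~\delta_j<t\}\leq2\,\#\{l~|~|c_l-\tau|<t\}.
\end{equation*}
Integration against $st^{-s-1}\,\mathrm{d}t$ over $(0,R)$ gives~\eqref{eq:branches}.
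\end{proof}

\begin{proposition}\label{prop:linear}
There is an absolute constant $C_0$ with the following property. If $K\subset\R$ is compact, $n\geq1$, and $r\in\cR_n$ satisfies~\eqref{eq:hyp} for some $\eps>0$, then there is $u\in\cU_n$ with $\|u-r\|\leq C_0n\eps$.
\end{proposition}
\begin{proof}
All constants in this proof are absolute. We may assume that $n\eps$ is below a small constant, since otherwise $u\equiv1$ will do. We shall construct $\widetilde r\in\cR_n$ with
\begin{equation}\label{eq:goal}
|\widetilde r|=1+\cO(n\eps)\ \text{ on $\R$},\qquad \widetilde r=r+\cO(n\eps)\ \text{ on $K$}.
\end{equation}
Proposition~\ref{prop:extra}, applied to $\widetilde r$ on the convex hull of $K$, then completes the proof.

Write $r=p/q$ in lowest terms. A common factor of $p$ and $q^*$ corresponds to a unitary factor of $r$, which we split off. The case of constant $r$ is trivial. After decreasing $n$ we may thus assume that $G=p/q^*$ has degree exactly $n$. On $\R$ we have $|G|=|r|$. For $|\tau|=1$ the function $u_\tau=(p-\tau q^*)/(q-\tau p^*)$ is unitary, and direct computation gives on $\R$
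\begin{equation}\label{eq:pencil}
|u_\tau-r|=\frac{\bigl|1-|r|^2\bigr|}{|G-\tau|},\qquad \frac{u_\tau}{r}=\frac{1-\tau/G}{1-\tau\overline G}.
\end{equation}
If $\tau\neq G(\infty)$ and $\zeta_1,\dots,\zeta_n$ are the solutions of $G=\tau$, then
\begin{equation*}
u_\tau=\gamma\prod_{j=1}^n b_j,\qquad b_j(x)=\frac{x-\zeta_j}{x-\overline{\zeta_j}},\qquad|\gamma|=1 .
\end{equation*}
We choose $\tau$ suitably and then modify the factors $b_j$ for which $\zeta_j$ is close to $K$.

\smallskip
\emph{Step 1: choice of $\tau$.} Let $(c_l)$ be the list from Proposition~\ref{prop:branches} for $g=G$. Let $y$ be the function $\log|G|$ on $\R$, truncated at the levels $\pm4\eps$. There are a constant $C_1$ and a point $\tau$ with $|\tau|=1$ such that
\begin{equation}\label{eq:tau}
\sum_l|\tau-c_l|^{-2}\leq C_1n^2,\qquad
\int_{\{x\in\R\,:\,|G(x)-\tau|\leq s\}}|y'|\,\mathrm{d}x\leq C_1n\eps s\quad\text{for all $s>0$}.
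\end{equation}
For the first condition, remove from the unit circle all points within $1/(16n)$ of some $c_l$. This set has length at most $\pi/4$, and the sum has integral $\cO(n^2)$ over the remainder. So for large $C_1$ the condition holds on three quarters of the circle.

For the second condition, note that $|G|$ is either constant on $\R$ or takes each positive value at most $2n$ times there. Hence $\int_\R|y'|\,\mathrm{d}x\leq16n\eps$. Push the measure $|y'|\,\mathrm{d}x$ forward to the unit circle by $G/|G|$, and observe that $\bigl|G/|G|-\tau\bigr|\leq2|G-\tau|$. By the weak-type inequality for the Hardy--Littlewood maximal function of this measure, the second condition also holds on three quarters of the circle for large $C_1$.

\smallskip
\emph{Step 2: exceptional discs.} Take $\delta_j$ and $\varphi_j$ from Proposition~\ref{prop:branches} with $R=1$. By~\eqref{eq:branches} and~\eqref{eq:tau},
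\begin{equation*}
\sum_j\delta_j^{-2}\leq\delta^{-2},\qquad\text{where }\delta:=\frac{1}{n\sqrt{4+2C_1}} .
\end{equation*}
In particular $\delta\leq\delta_j$. Put $\kappa=\min\{1/5120,\,1/(8C_1)\}$ and
\begin{equation*}
d_j=|\varphi_j'(\tau)|,\qquad\Delta_j=D(\zeta_j,\kappa\delta d_j),\qquad t_j(x)=\frac{d_j}{|x-\zeta_j|}.
\end{equation*}
By Koebe's theorem, the discs $D(\zeta_j,\delta_jd_j/4)$ are pairwise disjoint, and hence so are the $\Delta_j$. For each $x$ we thus have $t_j(x)\leq4/\delta_j$ for all but at most one $j$, and therefore
\begin{equation}\label{eq:l2}
\sum_{j:\,x\notin\Delta_j}t_j(x)^2\leq(16+\kappa^{-2})\,\delta^{-2}.
\end{equation}
If $|G(x)-\tau|<\kappa\delta/4$, then $x=\varphi_j(G(x))$ for some $j$, and Koebe's growth estimate gives $x\in\Delta_j$. So~\eqref{eq:pencil} yields
\begin{equation}\label{eq:outside}
u_\tau=r+\cO(n\eps)\qquad\text{on }K\setminus\textstyle\bigcup_j\Delta_j .
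\end{equation}

\smallskip
\emph{Step 3: discs that meet $K$.} Let $\mathcal J=\{j~|~\Delta_j\cap K\neq\emptyset\}$. Fix $j\in\mathcal J$ and introduce the variable $X=(x-\re\zeta_j)/d_j$, in which $\zeta_j$ becomes $\ii h$ with $h\in\R$, $|h|<\kappa\delta$. We show
\begin{equation}\label{eq:inside}
|h|\leq6\eps,\qquad u_\tau/b_j=r+\cO(n\eps)\quad\text{on }K\cap\Delta_j .
\end{equation}
On the disc $|X-\ii h|<\delta/4$ we have $|G-\tau|<\delta\leq1/2$. There $|G-\tau|\leq4|X-\ii h|$ by Schwarz's lemma, and $G=\tau\ee^{\ii\Gamma(X)}$ with $\Gamma$ holomorphic, $|\Gamma|\leq2\delta$, $\Gamma(\ii h)=0$ and $|\Gamma'(\ii h)|=1$. Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
|\Gamma''(X)|\leq256/\delta,\qquad|\Gamma'(X)-\Gamma'(\ii h)|\leq1/10\qquad\text{for }|X-\ii h|\leq2\kappa\delta.
\end{equation}
If $|h|\leq s\leq\kappa\delta$, then $|G-\tau|\leq8s$ for $X\in[-s,s]$. By~\eqref{eq:tau}, the variation of $y$ on this segment is at most $8C_1n\eps s\leq\eps$. The segment $[-\kappa\delta,\kappa\delta]$ contains a point of $K$, where $|y|\leq2\eps$. Hence $|y|\leq3\eps$ on this segment, the truncation is inactive, and $y=-\im\Gamma$. We conclude
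\begin{equation}\label{eq:flat}
\begin{aligned}
|\im\Gamma(X)|&\leq3\eps&&\text{for real $X$ with $|X|\leq\kappa\delta$},\\
|\im(\Gamma(X)-\Gamma(0))|&\leq8C_1n\eps|X|&&\text{for real $X$ with $|h|\leq|X|\leq\kappa\delta$}.
\end{aligned}
\end{equation}
As $n\eps$ is small, the second estimate at $X=\kappa\delta$ and~\eqref{eq:cauchy} give $|\im\Gamma'(\ii h)|\leq1/5$. So $\re\Gamma'$ has constant sign and modulus at least $1/2$ on the disc in~\eqref{eq:cauchy}. Integrating from $\ii h$ to $0$, we get $|h|/2\leq|\im\Gamma(0)|\leq3\eps$, the first claim in~\eqref{eq:inside}.

Now let $X\in[-\kappa\delta,\kappa\delta]$, and let $H=\Gamma(X)/(X-\ii h)$ be the mean of $\Gamma'$ over the segment from $\ii h$ to $X$. Then $|H|\geq1/2$. Since $n\eps$ is small, there is a real $X'$ with $6\eps\leq|X'|\leq\kappa\delta$ and $|X-X'|\leq6\eps$. By~\eqref{eq:cauchy},
\begin{equation*}
H=\frac{\Gamma(X')-\Gamma(0)}{X'}+\cO(\eps/\delta),
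\end{equation*}
so $\im H=\cO(n\eps)$ by~\eqref{eq:flat}. The function $(1-\ee^{-\ii z})/z$ is holomorphic and zero-free for $|z|\leq1$, and $|\Gamma-\overline\Gamma|\leq6\eps$ at $X$. Hence~\eqref{eq:pencil} gives
\begin{equation*}
\frac{u_\tau}{r}=\frac{1-\ee^{-\ii\Gamma}}{1-\ee^{-\ii\overline\Gamma}}
=\frac{\Gamma}{\overline\Gamma}\,(1+\cO(\eps))
=b_j\,\frac{H}{\overline H}\,(1+\cO(\eps))=b_j\,(1+\cO(n\eps)).
\end{equation*}
The case $X=h=0$ follows by continuity. This proves~\eqref{eq:inside}.

\smallskip
\emph{Step 4: shifting the factors.} For $j\in\mathcal J$ we have $b_j=(X-\ii h)/(X+\ii h)$ in the variable of Step~3. We define
\begin{equation*}
\widetilde b_j=\frac{X-\ii h+\ii\delta}{X+\ii h+\ii\delta},\qquad
\widetilde r=\gamma\prod_{j\notin\mathcal J}b_j\prod_{j\in\mathcal J}\widetilde b_j\ \in\cR_n .
\end{equation*}
For real $X$ we have $|X+\ii h+\ii\delta|\geq\frac12\max\{\delta,|X+\ii h|\}$. With $|h|\leq6\eps$ this gives
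\begin{equation*}
|\widetilde b_j-1|\leq\frac{24\eps}{\delta},\qquad
|\widetilde b_j-b_j|=\frac{2|h|\delta}{|X+\ii h|\,|X+\ii h+\ii\delta|}\leq24\,\eps\,\delta\,t_j^2 .
\end{equation*}
Let $x\in\R$. By~\eqref{eq:l2}, the product of $\widetilde b_j/b_j$ over all $j\in\mathcal J$ with $x\notin\Delta_j$ equals $1+\cO(n\eps)$. Thus $\widetilde r=(u_\tau/b_j)(1+\cO(n\eps))$ if $x\in\Delta_j$ for some $j\in\mathcal J$, and $\widetilde r=u_\tau(1+\cO(n\eps))$ otherwise. Both $u_\tau$ and $u_\tau/b_j$ are unitary, so~\eqref{eq:goal} follows from~\eqref{eq:outside} and~\eqref{eq:inside}.
\end{proof}

We turn to the bound that is independent of the degree. In the next two propositions $K$ is a union of $m$ disjoint intervals $I_1,\dots,I_m$ of positive length, and $\Omega=\widehat\C\setminus K$. For $g$ meromorphic in $\Omega$ we put
\begin{equation*}
\|g\|_\partial:=\limsup_{z\to K}|g(z)|.
\end{equation*}
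Let $\mathcal M_n$ be the class of meromorphic functions $\rho$ in $\Omega$ which satisfy $\rho\rho^*=1$ and have at most $n$ poles. It contains $\cU_n$, but its members may jump across $K$. This freedom lets us replace the constant $\tau$ in $u_\tau$ by a function, chosen so that each interval rules out only a small arc of parameters.

\begin{proposition}\label{prop:mero}
If $r\in\cR_n$ satisfies~\eqref{eq:hyp} with $m\eps\leq1/3$, then there is $\rho\in\mathcal M_n$ with $\|\rho-r\|_\partial\leq4m\eps$.
\end{proposition}
\begin{proof}
Let $r=p/q$ in lowest terms. Neither $p$ nor $q$ vanishes on $K$, so there
\begin{equation*}
p=p_0\,\ee^{\ii(\phi+\alpha)},\qquad q=q_0\,\ee^{\ii(\phi-\alpha)},
\end{equation*}
with real-analytic functions $p_0,q_0>0$ and $\phi,\alpha$. We continue these four functions holomorphically to a neighbourhood of $K$. The function $\eta=(p_0-q_0)/(p_0+q_0)$ satisfies $|\eta|<\eps$ on $K$.

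Solve the Dirichlet problem in $\Omega$ with boundary values $\psi_j-\phi$ on $I_j$. The real constants $\psi_j$ can be chosen so that the solution has a single-valued harmonic conjugate, because the period matrix of $m-1$ of the harmonic measures is invertible, see~\cite{Fi83}. The solution is symmetric about $\R$, so it equals $\re g$ for a function $g=g^*$ holomorphic in $\Omega$. The $m$ numbers $\psi_j$ leave a gap of length at least $\pi/m$ modulo $\pi$. After adding a real constant to $g$, we may therefore assume
\begin{equation*}
|\cos\psi_j|\geq\sin(\pi/(2m))\geq1/m,\qquad j=1,\dots,m.
\end{equation*}
Define $w=\ee^{\ii g}q+\ee^{-\ii g}p^*$ and $\rho=w^*/w$. With $\Phi=\phi+g=\Phi^*$ we have, in $\Omega$ near $K$,
\begin{equation*}
w=\ee^{-\ii\alpha}(p_0+q_0)\,\cos\Phi\,(1-\ii\eta\tan\Phi),\qquad
\rho=\ee^{2\ii\alpha}\,\frac{1+\ii\eta\tan\Phi}{1-\ii\eta\tan\Phi}.
\end{equation*}
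Since $\re\Phi\to\psi_j$ at $I_j$ and $|\tan\Phi|\leq1/|\cos\re\Phi|$, we have $|\eta\tan\Phi|\leq m\eps$ near $K$. Together with $|\ee^{2\ii\alpha}-r|<\eps$ on $K$, this gives
\begin{equation*}
\|\rho-r\|_\partial\leq\frac{2m\eps}{1-m\eps}+\eps\leq4m\eps.
\end{equation*}

It remains to count poles. Along a contour closely surrounding $I_j$, the function $w$ has winding number zero. Indeed, $\ee^{-\ii\alpha}(p_0+q_0)$ is holomorphic and zero-free inside the contour, and the real parts of $\cos\Phi$ and $1-\ii\eta\tan\Phi$ do not vanish on it. The only possible pole of $w$ in $\Omega$ is at infinity and has order at most $n$. So $w$ has at most $n$ zeros in $\Omega$. As $\rho\rho^*=1$ excludes a pole of $\rho$ at infinity, $\rho\in\mathcal M_n$.
\end{proof}

The passage from $\mathcal M_n$ to $\cU_n$ is modelled on Hankel-norm and Carath\'eodory--Fej\'er approximation~\cite{AAK71,TG83b,Gl84}, where an optimal meromorphic approximant has an error of constant modulus. The last step of our proof is a multiplicative variant of the estimates for principal parts by Gonchar and Grigoryan~\cite{GG76} and Danchenko~\cite{Da84}. We need one classical fact on extremal problems in finitely connected domains, see~\cite{Ga49} and~\cite[Chapters~4 and~5]{Fi83}.
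\begin{quote}
(E) Let $g$ be meromorphic in $\Omega$ with $0<\|g\|_\partial<\infty$, and assume $\|g+g_1\|_\partial\geq\|g\|_\partial$ for all bounded holomorphic $g_1$ in $\Omega$. Then $g$ has continuous boundary values on both sides of each $I_j$, and their modulus is the constant $\|g\|_\partial$.
\end{quote}
We recall the reason. Map $\Omega$ conformally onto a bounded domain with analytic boundary. Duality and the F.\ and M.\ Riesz theorem give a nonzero function $\chi$ in the Hardy space $H^1$ with $g\chi\,\mathrm{d}z=\|g\|_\partial|\chi||\mathrm{d}z|$ almost everywhere on the boundary. Thus $|g|$ is constant almost everywhere there, and $g\chi$ continues analytically by reflection. So $g$ has finitely many zeros and no singular inner factor, and it continues analytically as well.

\begin{proposition}\label{prop:reduce}
Let $N>n$, $\widehat u\in\cU_N$ and $\rho\in\mathcal M_n$, and assume
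\begin{equation*}
a:=\Bigl\|\frac{\widehat u-\rho}{\widehat u+\rho}\Bigr\|_\partial\leq\frac14 .
\end{equation*}
Then there is $u\in\cU_n$ with $\|u-\widehat u\|\leq272\,(N-n+m-1)\,a$.
\end{proposition}
\begin{proof}
We may assume that $\widehat u$ has degree exactly $N>n$. Then $\widehat u=w^*/w$ with $\deg w=N$ and $w,w^*$ coprime, so $w$ has no real zeros. For a meromorphic function $e=e^*$ in $\Omega$ with $\|e\|_\partial\leq a$, put
\begin{equation*}
\rho_e=\widehat u\,\frac{1+\ii e}{1-\ii e}.
\end{equation*}
Then $\rho_e\rho_e^*=1$. Let $\mu(e)$ be the number of poles of $e$, and let $\nu(e)\leq N$ be the number of common zeros of $w$ and $e-\ii$. By the argument principle, $e$ takes each of the values $\pm\ii$ exactly $\mu(e)$ times. In the product $\rho_e$ there are $\nu(e)$ cancellations at the poles of $\widehat u$, and by symmetry as many at its zeros. Hence $\rho_e\in\mathcal M_n$ if and only if
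\begin{equation}\label{eq:admissible}
N+\mu(e)-2\nu(e)\leq n .
\end{equation}
In this case we call $e$ \emph{admissible}. The function $e=\ii(\widehat u-\rho)/(\widehat u+\rho)$ is admissible, since $\rho_e=\rho$. Let $a_0\leq a$ be the infimum of $\|e\|_\partial$ over all admissible $e$.

\smallskip
\emph{Step 1: there is a minimizer, and it has constant modulus.} An admissible $e$ has at most $n+N$ poles $\pi_i$. By the maximum principle,
\begin{equation*}
|e(z)|\leq\|e\|_\partial\,\exp\sum_i g_\Omega(z,\pi_i),
\end{equation*}
where $g_\Omega$ is the Green function of $\Omega$. Take a minimizing sequence $(e_l)$ whose poles converge in $\widehat\C$. A subsequence converges locally uniformly in $\Omega$ outside a finite set. The limit $e=e^*$ satisfies the same bound, with the constant $a_0$ and with those limit poles that lie in $\Omega$. So $e$ is meromorphic and $\|e\|_\partial\leq a_0$. On small circles around the poles of $\rho_e$ we have $\rho_{e_l}\to\rho_e$ uniformly. Clearing denominators and using the maximum principle, we see that for large $l$ each circle encloses at least as many poles of $\rho_{e_l}$ as of $\rho_e$. Hence $e$ is admissible, and we fix this minimizer. We have $a_0>0$, since otherwise $e\equiv0$ and $N\leq n$.

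Let $B$ be a product of Ahlfors functions of $\Omega$ that is divisible by $ww^*$ in $\C\setminus K$. Thus $B$ is holomorphic in $\Omega$ with continuous unimodular boundary values. For bounded holomorphic $g_1$, the function $e+\frac12(Bg_1+(Bg_1)^*)$ is symmetric, has the same $\mu$ and $\nu$ as $e$, and has norm at most $\|e+Bg_1\|_\partial$. Minimality gives $\|e/B+g_1\|_\partial\geq a_0$. By (E), the boundary values $e_\pm$ of $e$ on the two sides of $K$ are continuous, and
\begin{equation}\label{eq:modulus}
|e_\pm|=a_0,\qquad e_-=\overline{e_+}=a_0^2/e_+ .
\end{equation}

\smallskip
\emph{Step 2: the minimizer has few zeros.} We claim that the number $k$ of zeros of $e$ in $\Omega$ satisfies
\begin{equation}\label{eq:zeros}
k\leq N-n+m-2 .
\end{equation}
Suppose not. The problem is invariant under real M\"obius transformations that keep $K$ bounded, so in this step we may assume $e(\infty)\neq0,\infty$. Let $Z$ and $P$ be the monic polynomials whose zeros are the zeros and the poles of $e$, respectively. They are real and coprime, and have no zeros on $K$. Let $v$ be the monic polynomial whose zeros are the $\nu(e)$ common zeros of $w$ and $e-\ii$. Put $M=n-N+2\nu(e)$, so that $\deg P\leq M$ by~\eqref{eq:admissible}.

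Placing at most one zero in each gap, we find a real polynomial $A$ of degree $\leq m-1$ with $APZ>0$ on $K$. Since~\eqref{eq:zeros} fails, $\deg(Avv^*)\leq M+k$. Hence there are real polynomials $P_1$ and $Z_1$ with
\begin{equation*}
Avv^*=P_1Z+Z_1P,\qquad\deg Z_1<k,\qquad\deg P_1\leq M .
\end{equation*}
For small $t>0$ consider
\begin{equation*}
e_t=e\,\frac{P\,(Z-tZ_1)}{Z\,(P+tP_1)}=e\,\Bigl(1-\frac{t\,Avv^*}{Z\,(P+tP_1)}\Bigr).
\end{equation*}
The first expression shows $e_t^*=e_t$ and $\mu(e_t)\leq M$. The second shows $\nu(e_t)\geq\nu(e)$, because $PZ\neq0$ at the zeros of $v$. It also shows $\|e_t\|_\partial<a_0$, because the last factor takes values in $(0,1)$ on $K$. So $e_t$ is admissible, which contradicts minimality and proves~\eqref{eq:zeros}.

\smallskip
\emph{Step 3: removing the jump.} Define
\begin{equation*}
U=\widehat u\,\frac{1+\ii e}{1-\ii e}\cdot\frac{1+\ii a_0^2/e}{1-\ii a_0^2/e}
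=\rho_e\,\frac{e+\ii a_0^2}{e-\ii a_0^2}.
\end{equation*}
By~\eqref{eq:modulus}, $U$ has the same boundary values on both sides of $K$, namely
\begin{equation*}
U=\widehat u\,\frac{1-a_0^2+2\ii\re e_+}{1-a_0^2-2\ii\re e_+}.
\end{equation*}
So $U$ continues holomorphically across $K$. It is a unitary rational function, and $\|U-\widehat u\|\leq4\arctan a_0\leq4a_0$. If $k=0$, then $e\neq\pm\ii a_0^2$ in $\Omega$ by the argument principle, and we take $u=U$.

Let $k\geq1$. By~\eqref{eq:modulus}, $e/a_0$ is a proper map of degree $k$ from $\{z\in\Omega~|~|e(z)|<a_0\}$ onto the unit disc. Let $\zeta_1,\dots,\zeta_k$ be the solutions of $e=-\ii a_0^2$. They are finite and nonreal, and their conjugates are the solutions of $e=\ii a_0^2$. Fix $x_0\in K$ and put
\begin{equation*}
V(x)=\prod_{j=1}^k\frac{x-\zeta_j}{x-\overline{\zeta_j}},\qquad u=V(x_0)\,\frac{U}{V}.
\end{equation*}
The unitary rational function $u$ has the same poles as $\rho_e$. Thus $u\in\cU_n$.

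\smallskip
\emph{Step 4: $V$ is almost constant on $K$.} Fix $x\in K\setminus\{x_0\}$. The M\"obius map $\xi(z)=(x-z)/(x_0-z)$ omits $0$ and $\infty$ on $\Omega$. Hence
\begin{equation*}
\Pi(\tau)=\prod_{z:\,e(z)=a_0\tau}\xi(z)
\end{equation*}
is holomorphic and zero-free for $|\tau|<1$, and $V(x)/V(x_0)=\Pi(-\ii a_0)/\Pi(\ii a_0)$. Apply Proposition~\ref{prop:branches} to $g=(e/a_0)\circ\xi^{-1}$ with $|\tau|\leq1/2$, $R=1/2$ and $s=1$. The branches $\varphi_j$ omit zero, so $|\varphi_j'(\tau)/\varphi_j(\tau)|\leq4/\delta_j$ by Koebe's theorem. For $\tau$ different from the $c_l$ this gives
\begin{equation*}
\Bigl|\frac{\Pi'(\tau)}{\Pi(\tau)}\Bigr|\leq\sum_{j=1}^k\frac4{\delta_j}\leq8k+8\sum_l\frac1{|\tau-c_l|}.
\end{equation*}
There are at most $2k$ values $c_l$, and the mean of $1/|\tau-c_l|$ over a disc of radius $1/4$ is at most $8$. By the mean value property, $|\Pi'/\Pi|\leq136k$ for $|\tau|\leq1/4$. Integrating from $\ii a_0$ to $-\ii a_0$ and using $|V|=1$ on $\R$, we obtain $|V(x)-V(x_0)|\leq272\,ka_0$. Therefore $\|u-\widehat u\|\leq(272k+4)a_0$, and~\eqref{eq:zeros} gives the assertion.
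\end{proof}

We can now assemble the three parts of the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Proposition~\ref{prop:linear} and Remark~\ref{rmk:reduce}, with $C=C_0+1$.

For (ii) we may assume that $K$ has exactly $m$ components. The case $m=1$ is~\eqref{eq:extra}, so let $m\geq2$. Take $\eps>E^c_n(f,K)$ and $r$ as in Remark~\ref{rmk:reduce}. If $m\eps>1/20$, then $E^u_n(f,K)\leq2<40m\eps$. Otherwise, enlarge the components of $K$ slightly, so that they have positive length, remain disjoint, and~\eqref{eq:hyp} still holds. On the enlarged set, Propositions~\ref{prop:extra} and~\ref{prop:mero} provide $\widehat u\in\cU_{n+m-1}$ and $\rho\in\mathcal M_n$ with
\begin{equation*}
\|\widehat u-r\|<\eps,\qquad\|\widehat u-\rho\|_\partial\leq5m\eps\leq1/4 .
\end{equation*}
So Proposition~\ref{prop:reduce} applies with $N=n+m-1$ and $a\leq5m\eps/(2-1/4)\leq3m\eps$. It gives $u\in\cU_n$ with $\|u-\widehat u\|\leq1632\,m(m-1)\eps$. In both cases $E^u_n(f,K)\leq(2+1632\,m(m-1))\eps$, and we let $\eps$ decrease to $E^c_n(f,K)$.

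For (iii), choose $L$ with $\sqrt{1+\Lambda^2}<L<1/\sin(\pi/(4n))$, and take $r$ and $x_1,\dots,x_{2n}$ from Example~\ref{ex:lower}. After rescaling $x$ we have $x_j\in(-1,1)$ for all $j$. For small $\eps>0$ there is an open interval on either side of each $x_j$, within distance $\cO(\eps)$, on which
\begin{equation*}
(1-\eps)\eps<\bigl||r|-1\bigr|<\eps .
\end{equation*}
For all sufficiently large $\omega$, the function $\omega x-\arg r(x)$ varies by more than $2\pi$ on each of these $4n$ intervals. So they contain points $x_j^\pm$ at which $f=r/|r|$, and hence $|r-f|<\eps$. Let $K$ consist of intervals around these points, short enough that $\|r-f\|<\eps$. Then $E^c_n(f,K)<\eps$.

Suppose that $u\in\cU_n$ satisfies $\|u-f\|\leq\Lambda\eps$. At the points $x_j^\pm$ we then have
\begin{equation*}
|u-r|^2=(|r|-1)^2+|r|\,|u-f|^2\leq\Bigl(1+\frac{1+\eps}{(1-\eps)^2}\,\Lambda^2\Bigr)(|r|-1)^2 .
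\end{equation*}
If $\eps$ is small enough, independently of $\omega$, this implies~\eqref{eq:impossible}, which Example~\ref{ex:lower} excludes. Hence $E^u_n(f,K)\geq\Lambda\eps>\Lambda E^c_n(f,K)$. Finally, (i) gives $E^u_n(f,K)\leq Cn\eps$, which is less than $\eps_1$ for small $\eps$.
\end{proof}

\end{document}
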